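# PIECEWISE SMOOTH SOLUTIONS WITHOUT CONVEXITY FOR GENERIC SMOOTH MULTIOBJECTIVE FREDHOLM CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective control problems governed by a nonlinear Fredholm integral equation on a cube. The data are of class $C^\infty$, the states take values in $\mathbb R^n$, and the control set is compact and semialgebraic. Fix a bound for the states. We prove that, for an open and dense set of data, every relaxed extremal within this bound has an ordinary control which is smooth outside a closed set meeting each line in at most $N$ points. The integer $N$ is independent of the multipliers and locally uniform in the data. If the bound is a strict a priori bound, such controls attain every attainable vector of the integral functionals. Feasible problems then have solutions of this kind, without any convexity assumption. Every compact family of data can be moved into the good set by one arbitrarily small state-independent perturbation. For kernels of finite smoothness, nonexistence can persist under all small smooth perturbations of this type.

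*2020 Mathematics Subject Classification.* 49J21, 49K21, 49J30, 49N60, 58K40.

## 1. Introduction

In [4] and [5], W. W. Breckner established a maximum principle for multiobjective problems governed by a Fredholm integral equation. The control set need not be convex, and the controls are piecewise continuous. Such a principle can locate the optimal processes only if they exist in this class. Two phenomena may prevent this. Maximizing sequences may oscillate and converge only to a relaxed control, and an ordinary optimal control may have infinitely many jumps.

We show that both phenomena are exceptional when the data are $C^\infty$, the states are $\mathbb R^n$-valued and a priori bounded, and the control set is compact and semialgebraic. For an open and dense set of data, *all* weakly Pareto optimal controls are piecewise smooth, and one integer bounds the number of their pieces. The same set of data and the same integer serve for all ordering cones and all constraints on the integral functionals. Moreover, the whole relaxed attainable set is reached by such controls. We require neither uniqueness for the state equation nor the invertibility of its linearization assumed in [5]. The independent variable may have any dimension. The precise statements are Theorem 2 and its corollary.

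Existence without convexity is classical for systems that are linear in the state (Neustadt [17], Balder [1]). Under analyticity and structural assumptions, Halkin and Hendricks [14] and Sussmann [19] obtained attainability with finitely many switchings. For nonlinear Fredholm equations, the closest work known to us is that of Roubíček and Schmidt [18]. They treat equations of Hammerstein type in the control and remove a convexity assumption by analysing the maximum principle of the relaxed problem. We use this strategy too, but impose no structure on the equation. Recently, Coron, Deng and Zhang [6] derived existence from a compactness condition of Palais–Smale type.

For differential systems, generic existence was proved by Ioffe and Zaslavski [15], [23]. Their theorems concern residual sets of scalar problems and do not give piecewise continuity. Ekeland [8] applied singularity theory to nonconvex problems in the calculus of variations. Our regularity statement for all extremals has no general counterpart for differential equations: Kupka [16] showed that accumulation of switchings can be stable under perturbation (see also [2]).

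The difficulty is that the Hamiltonian depends on the unknown state and adjoint state. These range over an infinite-dimensional set, so Thom's transversality theorem does not apply directly. For a smooth kernel, however, their contribution to the Hamiltonian stays in a bounded subset of $C^\infty$. In Section 3 we prove that one small perturbation makes the maximizers of all members of such a set piecewise smooth. Sections 4 and 5 apply this to the control problem, and Section 6 examines the hypotheses.

## 2. Notations

We fix positive integers $d,k,m,n$, a number $T>0$, the cube $I=[0,T]^d$, and a nonempty compact semialgebraic set $V\subset\mathbb R^k$. Finite sets, polytopes, balls, spheres and their finite unions are examples. The Euclidean norm is $|\cdot|$, and the supremum norm on $I$ is $\|\cdot\|$.

Smooth means $C^\infty$. Spaces of smooth functions carry the Fréchet topology of locally uniform convergence of all derivatives. Their bounded subsets are relatively compact. We put $\mathcal F=C^\infty(\mathbb R^d\times\mathbb R^k)$.

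A *relaxed control* is a measurable family $\mu=(\mu_\tau)_{\tau\in I}$ of probability measures on $V$. We write
$$\iint a\,d\mu=\int_I\int_V a(\tau,v)\,\mu_\tau(dv)\,d\tau .$$
With the weak topology defined by continuous integrands, the relaxed controls form a compact metrizable convex set $\mathcal M$. It contains the *ordinary* controls, that is, the measurable maps $u:I\to V$. The *step controls*, which are constant on the boxes of a finite partition of $I$, are dense in $\mathcal M$ (see [22]). Controls that agree almost everywhere are identified.

An ordinary control $u$ is **$N$-regular** if:

- it is smooth outside a closed set $E\subset I$ which meets every straight line in at most $N$ points;
- its restriction to each segment has one-sided limits everywhere.

By Fubini's theorem, $E$ is a null set. For $d=1$, such a control belongs to the class $PC(I,V)$ of [5] and has at most $N$ jumps.

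A function $H\in\mathcal F$ is **$N$-regular** if there are $u$ and $E$ as above such that $u(\tau)$ is the only maximizer of $H(\tau,\cdot)$ on $V$ for every $\tau\in I\setminus E$.

The ring of smooth germs at $0\in\mathbb R^a$ is denoted by $\mathcal E_a$, and its maximal ideal by $\mathfrak m_a$. We use Malgrange's preparation theorem in the following form [10, Chapter IV]. *Let $\pi:(\mathbb R^a,0)\to(\mathbb R^b,0)$ be a smooth germ and $Q$ a finitely generated $\mathcal E_a$-module. If the classes of finitely many elements span $Q/(\pi^*\mathfrak m_b)Q$ over $\mathbb R$, then these elements generate $Q$ over $\mathcal E_b$.* For the dimension theory of semialgebraic sets we refer to [3].

## 3. A Regularity Theorem for Maximizers

**THEOREM 1.** *Let $\mathcal K\subset\mathcal F$ be bounded, and let $L$ be a positive integer. For every $\psi$ in a dense subset of $\mathcal F^L$ there are an integer $N$ and an open set $\mathcal O\subset\mathcal F$ of $N$-regular functions such that*
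$$H_0+\langle\xi,\psi\rangle\in\mathcal O\quad\text{for all }H_0\in\mathcal K\text{ and all }\xi\in\mathbb R^L\text{ with }|\xi|=1 .$$

The proof rests on a local invariant which bounds the number of ties between maximizers.

Partition $V$ into finitely many smooth semialgebraic manifolds. The union of their normal bundles is a semialgebraic subset of $\mathbb R^k\times\mathbb R^k$ of dimension $k$. (Dimension counts of this kind underlie generic results in semialgebraic optimization [7].) Its Zariski closure $\Lambda\subset\mathbb C^{2k}$ has complex dimension $k$, and the ideal of $\Lambda$ has finitely many real generators $g_i$. If $v$ maximizes a smooth function $a$ on $V$, then
$$g_i(v,\nabla a(v))=0\quad\text{for all }i. \tag{1}$$

Let $e\in\{1,2\}$, and let $S=\{(t_0,v_1),\dots,(t_0,v_e)\}$ consist of $e$ distinct points of $\mathbb R\times\mathbb R^k$. Denote by $\mathcal E_S$ the ring of smooth germs at $S$, and by $\mathfrak m$ the ideal of germs vanishing on $S$. For $h\in\mathcal E_S$, let $J$ be the ideal generated by the germs $g_i(v,\nabla_vh)$. Define $\pi:(\mathbb R^{1+k},S)\to(\mathbb R^2,0)$ by
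$$\pi(t,v)=\big(t-t_0,\ h(t,v)-h(t_0,v_j)\big)\quad\text{near }(t_0,v_j).$$
We introduce the $\mathcal E_2$-module $Q=\mathcal E_S/(J+\pi^*\mathcal E_2)$ and the numbers
$$\delta(h,S)=\dim_{\mathbb R}Q,\qquad \delta_R(h,S)=\dim_{\mathbb R}\mathcal E_S/(J+\pi^*\mathcal E_2+\mathfrak m^R).$$
For example, if $V=\{v_1,v_2\}$ and $h(t_0,v_1)=h(t_0,v_2)$, then $\delta$ is the order of vanishing at $t_0$ of the switching function $h(t,v_1)-h(t,v_2)$.

We say that $H\in\mathcal F$ is *of finite type at* $(\tau;v_1,\dots,v_e)$ if $\delta(h,S)<\infty$ for $t_0=0$ and for all the functions
$$h(t,v)=H(\tau+t\theta,v),\qquad |\theta|=1 .$$
It is *of finite type* if this holds for $e=1,2$, all $\tau\in I$, and all distinct $v_1,\dots,v_e\in V$.

**LEMMA 1.** *Let $\ell\ge1$ be an integer and $R=(\ell+1)^2$. Then $\delta(h,S)\le\ell$ if and only if $\delta_R(h,S)\le\ell$.*

*Proof.* Clearly $\delta_R\le\delta$. Suppose that $\delta_R\le\ell$, and put $\mathfrak b=J+\mathfrak m_2\mathcal E_S$. Since
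$$\pi^*\mathcal E_2\subset\mathbb R+\mathfrak m_2\mathcal E_S \tag{2}$$
and $R\ge\ell+2$, the ideal $\mathfrak b+\mathfrak m^{\ell+2}$ has codimension at most $\ell+1$. So two consecutive ideals $\mathfrak b+\mathfrak m^i$, $0\le i\le\ell+2$, coincide. Nakayama's lemma gives $\mathfrak m^{\ell+1}\subset\mathfrak b$.

By the preparation theorem, applied at each point of $S$, the module $\mathcal E_S/J$ is finitely generated over $\mathcal E_2$. Hence so is $Q$. Furthermore $\mathfrak m^R\subset J+\mathfrak m_2^{\ell+1}\mathcal E_S$, and therefore
$$\dim Q/\mathfrak m_2^{\ell+1}Q\le\delta_R\le\ell .$$
Thus two consecutive modules $\mathfrak m_2^iQ$, $0\le i\le\ell+1$, coincide. By Nakayama's lemma $\mathfrak m_2^{\ell+1}Q=0$, and so $\dim Q\le\ell$. ∎

Let $\mathcal J^R$ be the space of $R$-jets at a point of functions of $d+k$ variables. The next proof adapts two classical arguments: the geometric criterion of Mather and Gaffney (see [21]) and Tougeron's argument for infinite codimension [20].

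**LEMMA 2.** *Let $e\in\{1,2\}$ and $c>0$. For every sufficiently large $R$ there is a semialgebraic set $\Sigma\subset(\mathcal J^R)^e$ of codimension greater than $c$ with the following property. If $v_1,\dots,v_e$ are distinct and $(j^RH(\tau,v_i))_{i\le e}\notin\Sigma$, then $H$ is of finite type at $(\tau;v_1,\dots,v_e)$.*

*Proof. Step 1: every finite jet at $S$ is the jet of a germ with $\delta<\infty$.*

Adding a locally constant function does not change $\delta$. We may therefore assume that $t_0=0$ and that the given jet, of order $r$, has value $0$ on $S$. Let $\mathcal A$ be the affine space of complex polynomials of degree at most $2r+5$ which have this jet. Its real points are Zariski dense.

Members of $\mathcal A$ have arbitrary 1-jets at any two distinct points of $\mathbb C^{1+k}\setminus S$. Indeed, choose affine functions $l_i$ which vanish at $(0,v_i)$ but at neither of the two points. One may add to a member of $\mathcal A$ the product of $\prod_i l_i^{r+1}$ with any polynomial of degree at most 3.

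Let $\Lambda'$ be the complement in $\Lambda$ of the set of nonsingular points of dimension $k$. Then $\dim\Lambda'\le k-1$. Write $\gamma_h(t,v)=(v,\nabla_vh(t,v))$. Using only points $(t,v),(t,v')$ outside $S$, form the sets
$$\{(h,t,v):\ \gamma_h(t,v)\in\Lambda'\},$$
$$\{(h,t,v,v'):\ v\ne v',\ \ \gamma_h(t,v),\gamma_h(t,v')\in\Lambda,\ \ h(t,v)=h(t,v')\}.$$
By the freedom of the 1-jets, they have codimension at least $k+1$ in $\mathcal A\times\mathbb C^{1+k}$ and at least $2k+1$ in $\mathcal A\times\mathbb C^{1+2k}$, respectively. So both have finite fibres over a Zariski generic $h$.

The map $(h,t,v)\mapsto\gamma_h(t,v)$ is a submersion off $S$. By the algebraic form of Sard's theorem, a generic $\gamma_h$ is transversal to $\Lambda\setminus\Lambda'$ off $S$. Fix a real $h\in\mathcal A$ with these three properties.

Let $C$ be the complex space defined by the functions $g_i\circ\gamma_h$. Outside a finite set $F\supset S$, the space $C$ is a reduced nonsingular curve, possibly empty, on which $\pi=(t,h)$ is injective. The set where this map is not an immersion is discrete and constructible, hence finite. We add it to $F$.

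The fibres of $\pi|_C$ are finite. So there are neighbourhoods $U$ of $S$ and $U'$ of $0\in\mathbb C^2$ such that $U\cap F=S$ and $\pi:C\cap U\to U'$ is a finite map whose fibre over $0$ is $C\cap S$. Direct images of coherent sheaves under finite maps are coherent [11]. Hence the cokernel of
$$\mathcal O_{U'}\to\pi_*\mathcal O_{C\cap U}$$
is coherent.

Over a point other than $0$, the fibre is empty or is one nonsingular point at which $\pi$ is an immersion. So the cokernel is supported in $\{0\}$. By the Nullstellensatz for coherent sheaves [11], its stalk at $0$ has finite dimension. For every $R$, this stalk maps onto the complexification of $\mathcal E_S/(J+\pi^*\mathcal E_2+\mathfrak m^R)$. The numbers $\delta_R(h,S)$ are thus bounded, and Lemma 1 gives $\delta(h,S)<\infty$.

*Step 2: the codimension of the condition $\delta>\ell$ tends to infinity.*

Keep $t_0=0$ and let $R=(\ell+1)^2$. Consider the space whose points consist of distinct $v_1,\dots,v_e\in\mathbb R^k$ and an $R$-jet at $S$. The number $\delta_R$ is the corank of a matrix whose entries are polynomials on this space. By Lemma 1, the condition $\delta>\ell$ defines a Zariski closed subset $\Sigma_\ell$. The set $\Sigma_{\ell+1}$ lies in the cylinder over $\Sigma_\ell$, so the codimensions $c_\ell$ do not decrease.

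Suppose that $c_\ell=c_*<\infty$ for all $\ell\ge\ell_0$. Each irreducible component of $\Sigma_{\ell+1}$ of codimension $c_*$ lies in the cylinder over a component of $\Sigma_\ell$. This cylinder is irreducible of codimension at least $c_*$, so the two are equal.

Since $\Sigma_{\ell_0}$ has finitely many components, the cylinder over one of them lies in $\Sigma_\ell$ for infinitely many $\ell$. A jet in this component has no extension with finite $\delta$, contrary to Step 1. Hence $c_\ell\to\infty$.

*Step 3.* Let $\Sigma\subset(\mathcal J^R)^e$ consist of the jets whose restrictions to $\mathbb R\theta\times\mathbb R^k$, together with the points $v_i$, belong to $\Sigma_\ell$ for some unit vector $\theta$ and some distinct $v_i$. For each $\theta$, restriction is a linear surjection. Thus $\Sigma$ is semialgebraic of codimension at least $c_\ell-ek-(d-1)$. It remains to choose $\ell$ large and, for larger $R$, to take cylinders. ∎

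The following lemma replaces Thom's theorem. As in convex integration [12], we use a rapid oscillation. Its low derivatives are small, while its high derivatives dominate those of every member of $\mathcal K$.

**LEMMA 3.** *Let $\mathcal K\subset\mathcal F$ be bounded. For a residual set of $\psi\in\mathcal F^L$, all the functions $H_0+\langle\xi,\psi\rangle$ with $H_0\in\mathcal K$ and $|\xi|=1$ are of finite type.*

*Proof.* Fix $e\in\{1,2\}$ and disjoint closed balls $B_1,\dots,B_e\subset\mathbb R^k$. Call $\psi$ *good* if all these functions are of finite type at all $(\tau;v_1,\dots,v_e)$ with $\tau\in I$ and $v_i\in B_i$. Countably many choices of balls suffice. By Baire's theorem, it is enough to show that the good $\psi$ have dense interior.

Fix $\psi_0\in\mathcal F^L$ and an integer $r\ge0$. Apply Lemma 2 with
$$c=e\dim\mathcal J^{r+1}+e(d+k)+L$$
and with $R\ge r+2$. Denote by $j'$ the list of derivatives of orders $r+2,\dots,R$, and by $\mathcal Y$ the space of such lists. The projection $\Sigma'\subset\mathcal Y^e$ of $\Sigma$ has codimension greater than $e(d+k)+L$.

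Let $D_\varepsilon$ multiply each derivative of order $j$ by $\varepsilon^{j-r-1}$, and put
$$\Sigma^0=\big\{y:\ (0,y)\in\operatorname{cl}\{(\varepsilon,D_\varepsilon y'):\ \varepsilon>0,\ y'\in\Sigma'\}\big\}.$$
The frontier of a nonempty semialgebraic set has smaller dimension than the set. Hence $\Sigma^0$ is semialgebraic and $\dim\Sigma^0\le\dim\Sigma'$.

Let $P_1,\dots,P_e:\mathbb R^{d+k}\to\mathbb R^L$ be trigonometric polynomials of degree at most $R$, and consider
$$\big(j'\langle\xi,P_i\rangle(z_i)\big)_{i\le e}\in\mathcal Y^e,\qquad |\xi|=1,\quad z_i\in(\mathbb R/2\pi\mathbb Z)^{d+k}. \tag{3}$$
For fixed $\xi$ and $z_i$, this is a surjective linear function of $(P_1,\dots,P_e)$. The parameters $(\xi,z_1,\dots,z_e)$ range over a manifold whose dimension is less than the codimension of $\Sigma^0$. By Sard's theorem, we can choose the $P_i$ so that the compact set $Z$ of all vectors (3) misses $\Sigma^0$. The definition of $\Sigma^0$ then provides $\eta>0$ such that
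$$\operatorname{dist}(Z,D_\varepsilon\Sigma')\ge\eta\quad\text{for all small }\varepsilon>0. \tag{4}$$

Choose smooth functions $\chi_i$ with disjoint compact supports and with $\chi_i=1$ near $B_i$. Set
$$\psi_\varepsilon(\tau,v)=\varepsilon^{r+1}\sum_{i=1}^e\chi_i(v)P_i(\tau/\varepsilon,v/\varepsilon).$$
Then $\psi_\varepsilon\to0$ uniformly, together with its derivatives up to order $r$.

Let $\omega\in\mathcal F^L$ have all derivatives up to order $R$ bounded by 1 on $I\times\bigcup B_i$. Put $H=H_0+\langle\xi,\psi_0+\psi_\varepsilon+\omega\rangle$. Since $D_\varepsilon=O(\varepsilon)$, we have
$$D_\varepsilon j'H(\tau,v_i)=j'\langle\xi,P_i\rangle(\tau/\varepsilon,v_i/\varepsilon)+O(\varepsilon),$$
uniformly in $H_0,\xi,\omega$, in $\tau\in I$ and in $v_i\in B_i$. By (4), the jets of $H$ avoid $\Sigma$ when $\varepsilon$ is small. So $\psi_0+\psi_\varepsilon$ is an interior point of the set of good functions. As $r$ was arbitrary, the lemma follows. ∎

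**LEMMA 4.** *If $H\in\mathcal F$ is of finite type, there is an integer $N$ such that all functions in a neighbourhood of $H$ are $N$-regular.*

*Proof.* For a function $H'\in\mathcal F$, put $G=(g_i(v,\nabla_vH'))_i$. A *defect* of $H'$ over $\tau\in I$ is either of the following objects.

- A pair of distinct maximizers $v,v'$ of $H'(\tau,\cdot)$ on $V$. Its support is $\{(\tau,v),(\tau,v')\}$, and its functional is $b\mapsto b(\tau,v)-b(\tau,v')$.
- A maximizer $v$ together with a unit vector $\eta\in\mathbb R^k$ such that $\partial_vH'(\tau,v)\eta=0$ and $\partial_vG(\tau,v)\eta=0$. Its support is $\{(\tau,v)\}$, and its functional is $b\mapsto\partial_vb(\tau,v)\eta$. In this case we put $v'=v$.

*Step 1: there is an $N$ such that no function near $H$ has more than $N$ defects with disjoint supports over one line.*

Otherwise there are functions $H_j\to H$ such that $H_j$ has $j$ defects with disjoint supports over a line $\tau_j+\mathbb R\theta_j$. We may assume that $\tau_j\in I$, $|\theta_j|=1$ and $(\tau_j,\theta_j)\to(\tau,\theta)$. Then
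$$h_j(t,v):=H_j(\tau_j+t\theta_j,v)\ \longrightarrow\ h(t,v):=H(\tau+t\theta,v).$$
After passing to a subsequence, the $C^j$ norm of $h_j-h$ on the ball of radius $j$ is at most $2^{-j^2}$. Take a smooth $\beta$ supported in $(3/4,3/2)$ with $\beta(1)=1$. The function
$$\tilde h(s,t,v)=h(t,v)+\sum_j\beta(2^js)\,(h_j-h)(t,v)$$
is smooth. It equals $h$ for $s=0$ and $h_j$ for $s=2^{-j}$.

The triples $(t,v,v')$ of the chosen defects lie in a fixed compact set. So there is a triple $(t_0,v_1,v_2)$ such that, in each of its neighbourhoods, the number of these triples is unbounded as a function of $j$. By continuity, $\tau+t_0\theta\in I$ and $h(t_0,v_1)=h(t_0,v_2)$. Let $S=\{(t_0,v_1),(t_0,v_2)\}$, a set of one or two points. By hypothesis, $\delta=\delta(h,S)$ is finite.

In the ring $\tilde{\mathcal E}$ of smooth germs at $\{0\}\times S$, let $\tilde J$ be generated by the germs $\tilde G_i=g_i(v,\nabla_v\tilde h)$. Put
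$$\tilde\pi=\big(s,\ t-t_0,\ \tilde h-h(t_0,v_1)\big),\qquad \tilde Q=\tilde{\mathcal E}/(\tilde J+\tilde\pi^*\mathcal E_3).$$
By (2), the space
$$\tilde{\mathcal E}/(\tilde J+\mathfrak m_3\tilde{\mathcal E})=\mathcal E_S/(J+\mathfrak m_2\mathcal E_S)$$
has dimension at most $\delta+1$. The preparation theorem shows that $\tilde{\mathcal E}/\tilde J$, and hence $\tilde Q$, is finitely generated over $\mathcal E_3$. Moreover $\tilde Q/s\tilde Q=Q$. A second application, to the projection of $\mathbb R^3$ onto the $s$-axis, shows that $\tilde Q$ is generated over $\mathcal E_1$ by the classes of $\delta$ germs $b_1,\dots,b_\delta$.

Consequently, every polynomial $b(t,v)$ of degree at most $4\delta+3$ can be written as
$$b=\sum_{l=1}^{\delta}c_l(s)\,b_l+a\circ\tilde\pi+\sum_i a_i\tilde G_i \tag{5}$$
with smooth $c_l,a,a_i$. These polynomials form a finite-dimensional space, so (5) holds for all of them on one neighbourhood of $\{0\}\times S$. For a suitable $j$, the slice $s=2^{-j}$ of this neighbourhood contains the disjoint supports of $\delta+1$ defects. Let $\Phi$ be the $\mathbb R^{\delta+1}$-valued map formed by their functionals.

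By (1) and the definition of a defect, $\Phi$ annihilates the last two terms of (5). So all the vectors $\Phi(b)$ lie in the span of the $\delta$ vectors $\Phi(b_l(2^{-j},\cdot))$. But polynomials of degree at most $4\delta+3$ have arbitrary 1-jets at any $2\delta+2$ distinct points. Hence the vectors $\Phi(b)$ fill $\mathbb R^{\delta+1}$, a contradiction.

*Step 2: a function $H'$ obeying the bound of Step 1 is $N$-regular.*

Let $E\subset I$ be the set of points over which there is a defect. It meets each line in at most $N$ points. Each function $H'(\tau,\cdot)$ with $\tau\in I$ has at most $2N+1$ maximizers.

The set $E$ is closed. Indeed, limits of maximizers are maximizers, and limits of defects of the second kind are defects of that kind. If pairs $v_j\ne v_j'$ of maximizers collapse to one point, then a limit $\eta$ of $(v'_j-v_j)/|v'_j-v_j|$ gives a defect of the second kind, because $H'$ and $G$ take equal values at $v_j$ and $v_j'$.

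On $I\setminus E$ the maximizer $u(\tau)$ is unique, hence continuous. The maximum $y(\tau)=H'(\tau,u(\tau))$ is therefore of class $C^1$ there, and
$$\nabla y(\tau)=(\nabla_\tau H')(\tau,u(\tau)). \tag{6}$$
Let $\tau_0\in I\setminus E$. Since there is no defect of the second kind over $\tau_0$, the map $(\tau,v)\mapsto(\tau,G,H')$ is an immersion at $(\tau_0,u(\tau_0))$. A smooth local left inverse and (1) give
$$u(\tau)=\gamma(\tau,0,y(\tau))$$
near $\tau_0$, with $\gamma$ smooth. Thus $y\in C^j$ implies $u\in C^j$, and then $y\in C^{j+1}$ by (6). So $u$ is smooth on $I\setminus E$.

Finally, approach a point $\tau\in I$ from one side along a segment. The cluster set of $u$ is connected and lies in the finite set of maximizers of $H'(\tau,\cdot)$. It is therefore a single point. ∎

*Proof of Theorem 1.* We may assume that $\mathcal K$ is compact. Take $\psi$ as in Lemma 3. The functions $H_0+\langle\xi,\psi\rangle$ form a compact set, which is covered by finitely many of the neighbourhoods given by Lemma 4. ∎

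## 4. A Necessary Optimality Condition

Let $\mathcal D$ be the Fréchet space of all *data* $(\phi,\varphi)$, where
$$\phi\in C^\infty(\mathbb R^d\times\mathbb R^d\times\mathbb R^n\times\mathbb R^k,\mathbb R^n),\qquad \varphi\in C^\infty(\mathbb R^d\times\mathbb R^n\times\mathbb R^k,\mathbb R^m).$$
The arguments are denoted by $(\sigma,\tau,w,v)$ and $(\tau,w,v)$. The data which do not depend on $w$ form a subspace $\mathcal D_0$.

A *process* is a pair $(x,\mu)\in C(I,\mathbb R^n)\times\mathcal M$ such that
$$x(\sigma)=\iint\phi(\sigma,\tau,x(\tau),v)\,d\mu\qquad(\sigma\in I). \tag{7}$$
Its *value* is
$$f(x,\mu)=\iint\varphi(\tau,x(\tau),v)\,d\mu\in\mathbb R^m .$$
We extend $x$ smoothly to $\mathbb R^d$ by (7). Differentiation with respect to $\sigma$ gives the following compactness property.

**(C)** If a sequence of data converges, then every corresponding sequence of processes with bounded $\|x\|$ has a subsequence converging in $C^\infty(\mathbb R^d,\mathbb R^n)\times\mathcal M$ to a process of the limit datum.

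For $\lambda\in\mathbb R^m$ and $p\in L^\infty(I,\mathbb R^n)$ put
$$\mathcal H(\tau,w,v)=\langle\lambda,\varphi(\tau,w,v)\rangle+\int_I\langle p(\sigma),\phi(\sigma,\tau,w,v)\rangle\,d\sigma,\qquad H(\tau,v)=\mathcal H(\tau,x(\tau),v). \tag{8}$$
Note that $H\in\mathcal F$. A process is an *extremal* if there is a multiplier $(\lambda,p)\ne0$ such that, for almost every $\tau\in I$,
$$p(\tau)=\int_V\nabla_w\mathcal H(\tau,x(\tau),v)\,\mu_\tau(dv), \tag{9}$$
$$\mu_\tau\text{ is concentrated on the maximizers of }H(\tau,\cdot)\text{ on }V. \tag{10}$$
No sign is prescribed for $\lambda$, and $\lambda=0$ is allowed.

A process is *nonresonant* if the operator
$$y\mapsto y-\iint\partial_w\phi(\cdot,\tau,x(\tau),v)\,y(\tau)\,d\mu$$
is bijective on $C(I,\mathbb R^n)$. This is condition (j) of [5, Theorem 2]. In that case (9) determines $p$ from $\lambda$, and $H$ is the function maximized in that theorem.

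The next lemma is a form of the controllability version of the maximum principle, which goes back to Warga [22]. We include a proof because we need it for step controls and at resonance. Fixed-point arguments of this kind also underlie the derived sets of [13] and [4].

**LEMMA 5.** *Let $(x_0,\mu_0)$ be a process which is not an extremal, and let $\varepsilon>0$. The values of the processes $(x,u)$ with a step control $u$ and $\|x-x_0\|<\varepsilon$ cover a neighbourhood of $f(x_0,\mu_0)$.*

*Proof.* Let $X=C^1(I,\mathbb R^n)$ and $Y=X\times\mathbb R^m$. Define $\Gamma:X\times\mathcal M\to Y$ by
$$\Gamma(x,\mu)=\Big(\iint\phi(\cdot,\tau,x(\tau),v)\,d\mu-x,\ \ f(x,\mu)-f(x_0,\mu_0)\Big).$$
The derivative $A=\partial_x\Gamma(x_0,\mu_0)$ is a compact perturbation of $y\mapsto(-y,0)$, so it is a Fredholm operator. Let $\Pi$ be the projection of $Y$ onto the finite-dimensional space $Y/AX$. The set $Z=\Pi\Gamma(x_0,\mathcal M)$ is convex and contains $0$.

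Suppose that $0\notin\operatorname{int}Z$. Then some nonzero $(P,\lambda)\in X^*\times\mathbb R^m$ vanishes on $AX$ and is nonpositive on $\Gamma(x_0,\mathcal M)$. The first property reads
$$Py=\iint\Big[P\big(\partial_w\phi(\cdot,\tau,x_0(\tau),v)y(\tau)\big)+\langle\lambda,\partial_w\varphi(\tau,x_0(\tau),v)y(\tau)\rangle\Big]d\mu_0\qquad(y\in X).$$
Hence $Py=\int_I\langle p,y\rangle$ for a function $p\in L^\infty$ satisfying (9). The second property says that $\mu_0$ maximizes $\iint H\,d\mu$ over $\mathcal M$. Comparison with a measurable selection of maximizers gives (10). This contradicts the hypothesis, so $0\in\operatorname{int}Z$.

Choose a simplex $\Delta\subset Z$ with $0\in\operatorname{int}\Delta$. By lifting its vertices we obtain an affine map $\nu:\Delta\to\mathcal M$ with $\Pi\Gamma(x_0,\nu(z))=z$. Let $X_1$ be a closed complement of $\ker A$. The map
$$\Theta(y,z)=Ay+\Gamma(x_0,\nu(z))$$
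extends to an affine homeomorphism of $X_1\times(Y/AX)$ onto $Y$, and its zero has the form $(y_0,0)$. Take a closed ball $B\subset X_1\times\Delta$ centred at this zero. Take $\eta>0$ such that $\Theta(B)$ contains the ball of radius $3\eta$ about $0$.

Put $\mu^z=(1-t)\mu_0+t\nu(z)$. As $t\downarrow0$,
$$t^{-1}\Gamma(x_0+ty,\mu^z)=(1-t)\,t^{-1}\Gamma(x_0+ty,\mu_0)+\Gamma(x_0+ty,\nu(z))\longrightarrow\Theta(y,z)$$
uniformly on $B$. Fix $t$ so that the error is less than $\eta$ and $t\|y\|<\varepsilon$ on $B$.

We now use Gamkrelidze's chattering construction [9]. Write $\mu^z=\sum_i\alpha_i(z)\mu^i$, where the $\alpha_i$ are the barycentric coordinates of $\Delta$. Approximate each $\mu^i$ by a step control $u^i$. Cut the first edge of $I$ into many equal intervals, divide each of them in the proportions $\alpha_i(z)$, and use $u^i$ over the $i$th parts. This gives step controls $u^z$ which depend continuously on $z$ in $L^1$ and approximate $\mu^z$ in $\mathcal M$, uniformly in $z$.

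The functions $x_0+ty$ with $(y,z)\in B$ form a relatively compact subset of $C(I,\mathbb R^n)$. We can therefore arrange that
$$\tilde\Theta(y,z)=t^{-1}\Gamma(x_0+ty,u^z)$$
differs from $\Theta$ by less than $2\eta$ on $B$. The map $\Theta-\tilde\Theta$ is continuous. Its range is relatively compact, since the terms $-y$ cancel and the kernel is smooth.

For $c\in\mathbb R^m$ with $|c|<\eta$, Schauder's theorem gives a fixed point in $B$ of
$$b\mapsto\Theta^{-1}\big((0,c)+\Theta(b)-\tilde\Theta(b)\big).$$
At this point $\tilde\Theta=(0,c)$. Thus $(x_0+ty,u^z)$ is a process with value $f(x_0,\mu_0)+tc$. ∎

## 5. The Existence and Regularity Theorem

Fix $\rho>0$. For the existence statements we use the following condition on a datum.

**(B)** No process satisfies $\|x\|=\rho$.

By (C), this is an open condition. It holds in particular when $\rho$ is a strict a priori bound for the states. For instance, suppose that $|\phi|\le\alpha+\beta|w|$ on $I\times I\times\mathbb R^n\times V$, where $\alpha,\beta\ge0$ and $(\alpha+\beta\rho)T^d<\rho$. Then every process has $\|x\|<\rho$, and this remains true after small perturbations from $\mathcal D_0$.

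**THEOREM 2.** *Let $V$ be nonempty, compact and semialgebraic, and let $\rho>0$. There is an open and dense set $\mathcal G\subset\mathcal D$ with the following properties. Each point of $\mathcal G$ has a neighbourhood and an integer $N$ such that, for all data in this neighbourhood:*

(i) *every extremal with $\|x\|\le\rho$ has an ordinary, $N$-regular control;*

(ii) *if (B) holds, then the values of the processes with $\|x\|<\rho$ form a compact set, and each of them is the value of a process with $\|x\|<\rho$ and an $N$-regular control.*

*Moreover:*

(iii) *for every compact set $\mathcal C\subset\mathcal D$ there are arbitrarily small $\mathbf b\in\mathcal D_0$ with $\mathcal C+\mathbf b\subset\mathcal G$;*

(iv) *if all processes with $\|x\|\le\rho$ of all data in $\mathcal C$ are nonresonant, then $\mathbf b$ can be chosen so that the state equation is unchanged.*

By (iii), a compact family with any number of parameters can be perturbed off $\mathcal D\setminus\mathcal G$. In this sense the exceptional set has infinite codimension.

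*Proof.* Let $\mathcal R_m$ be the set of data having a neighbourhood on which (i) holds with a common $N$. This set is open. In Steps 1–3 we prove (iii) and (iv) with $\mathcal R_m$ in place of $\mathcal G$.

*Step 1: finitely many moments control the multiplier.*

Consider the functions $\partial_{w_i}\phi(\cdot,\tau,w,v)$, where the datum lies in $\mathcal C$, $i\le n$, $\tau\in I$, $|w|\le\rho$ and $v\in V$. They form a compact subset of $L^1(I,\mathbb R^n)$. Choose $\zeta_1,\dots,\zeta_q\in C^\infty(\mathbb R^d,\mathbb R^n)$ such that each of these functions is within $1/(4n)$ of some $\zeta_j$ in $L^1$. Set
$$\xi(\lambda,p)=\Big(\lambda,\ \int_I\langle p,\zeta_1\rangle,\dots,\int_I\langle p,\zeta_q\rangle\Big)\in\mathbb R^{m+q}.$$
For $\psi=(\psi',\psi_1,\dots,\psi_q)\in\mathcal F^m\times\mathcal F^q$, define
$$\mathbf b_\psi=\Big(\sum_{j=1}^q\zeta_j(\sigma)\psi_j(\tau,v),\ \ \psi'(\tau,v)\Big)\in\mathcal D_0 .$$

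Let $\mathcal U$ be the open set of data whose first $w$-derivatives are sufficiently close to those of some member of $\mathcal C$, uniformly for $\sigma,\tau\in I$, $|w|\le\rho$, $v\in V$. It contains $\mathcal C+\mathbf b_\psi$ for every $\psi$. Along a process of a datum in $\mathcal U$ with $\|x\|\le\rho$, equation (9) gives
$$|p_i(\tau)|\le c'|\lambda|+\max_j\Big|\int_I\langle p,\zeta_j\rangle\Big|+\frac{1}{2n}\|p\|_\infty\qquad(i\le n),$$
with a fixed constant $c'$. Summing over $i$, we obtain a constant $c$ such that
$$\|p\|_\infty\le c\,|\xi(\lambda,p)|. \tag{11}$$

Under the hypothesis of (iv) we take $q=0$ instead. We claim that $\|p\|_\infty\le c|\lambda|$ for all solutions of (9), along all processes with $\|x\|\le\rho$ of the data in some neighbourhood of $\mathcal C$.

Otherwise there are data converging to a point of $\mathcal C$, corresponding processes, and solutions of (9) with $\|p^j\|_\infty=1$ and $\lambda^j\to0$. By (C) we may assume that the processes converge and that $p^j\to p$ weakly*. The functions $\nabla_w\mathcal H^j$ then converge uniformly on compact sets, so $(0,p)$ solves (9) along the limit process. This means that $p$ annihilates the range of the linearized operator. By nonresonance, $p=0$. Hence $\nabla_w\mathcal H^j\to0$, and (9) gives $\|p^j\|_\infty\to0$, a contradiction.

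When $q=0$, adding $\mathbf b_\psi$ changes neither (7) nor (9). So in this case too, (11) holds on an open set $\mathcal U$ which contains $\mathcal C+\mathbf b_\psi$ for every $\psi$.

In both cases, (11) allows us to normalize every nonzero multiplier by $|\xi(\lambda,p)|=1$.

*Step 2: choice of the perturbation.*

Let $\mathcal X$ be the set of all states with $\|x\|\le\rho$ of all data in the sets $\mathcal C+\mathbf b_\psi$, where $|\psi|\le1$ on $I\times V$. When (7) is differentiated with respect to $\sigma$, no derivative falls on $\psi$. Hence $\mathcal X$ is bounded in $C^\infty(\mathbb R^d,\mathbb R^n)$.

Let $\mathcal K$ consist of the functions $H$ given by (8) with
$$(\phi,\varphi)\in\mathcal C,\qquad x\in\mathcal X,\qquad|\lambda|\le1,\qquad\|p\|_\infty\le c .$$
This is a bounded subset of $\mathcal F$, and it does not depend on $\psi$. Theorem 1, with $L=m+q$, provides an arbitrarily small $\psi$ with $|\psi|\le1$ on $I\times V$, together with an integer $N$ and an open set $\mathcal O$.

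For a datum in $\mathcal C+\mathbf b_\psi$, and for $x,\lambda,p$ as above, the function (8) has the form
$$H=H_0+\langle\xi(\lambda,p),\psi\rangle,\qquad H_0\in\mathcal K. \tag{12}$$
It therefore belongs to $\mathcal O$ whenever $|\xi(\lambda,p)|=1$.

*Step 3: stability.*

We claim that $H\in\mathcal O$ for all data near $\mathcal C+\mathbf b_\psi$, all their extremals with $\|x\|\le\rho$, and all normalized multipliers.

Otherwise there are data converging to a point of $\mathcal C+\mathbf b_\psi$, with corresponding functions $H^j\notin\mathcal O$. By (C) and (11), we may assume that the states converge in $C^\infty$ to some $x\in\mathcal X$, that $\lambda^j\to\lambda$, and that $p^j\to p$ weakly*. Then $\|p\|_\infty\le c$ and $|\xi(\lambda,p)|=1$. The sequence $H^j$ is bounded in $\mathcal F$ and converges pointwise to the function (12). Hence it converges in $\mathcal F$ to a point of the open set $\mathcal O$, a contradiction.

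All members of $\mathcal O$ are $N$-regular. By (10), the controls of all these extremals are ordinary and $N$-regular. Thus $\mathcal C+\mathbf b_\psi\subset\mathcal R_m$.

*Step 4: the set $\mathcal G$.*

Let $\mathcal G$ consist of the data $(\phi,\varphi)$ for which there is a smooth scalar integrand $\varphi_0$ with
$$(\phi,(\varphi,\varphi_0))\in\mathcal R_{m+1}.$$
This set is open, and the same $\varphi_0$ and $N$ serve throughout a neighbourhood of any of its points. Apply Steps 1–3 with $m+1$ integrands, after appending a zero integrand to each member of $\mathcal C$. This proves (iii) and (iv), and therefore also the density of $\mathcal G$.

An extremal of $(\phi,\varphi)$ is an extremal of the enlarged datum, with last multiplier zero. This proves (i).

Assume (B). By (C), the processes with $\|x\|<\rho$ form a compact set, and so do their values. Let $y$ be one of these values. Among the processes with $\|x\|<\rho$ and value $y$, choose one which maximizes $\iint\varphi_0(\tau,x(\tau),v)\,d\mu$. If it were not an extremal of the enlarged datum, Lemma 5 would give a process with $\|x\|<\rho$, the same value $y$, and a larger integral of $\varphi_0$. So it is an extremal, and its control is $N$-regular. This proves (ii). ∎

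We return to the problem of [5]. Split $f=(f_1,f_2,f_3)$ according to $\mathbb R^m=\mathbb R^{m_1}\times\mathbb R^{m_2}\times\mathbb R^{m_3}$. Let $K_1\ne\mathbb R^{m_1}$ be a convex cone with nonempty interior, and let $K_2\subset\mathbb R^{m_2}$ and $K_3\subset\mathbb R^{m_3}$ be closed sets. For a class $U\subset\mathcal M$ of controls, consider

**(ECP)** Maximize $f_1(x,\mu)$ weakly with respect to $K_1$, subject to
$$\text{(7)},\qquad\|x\|<\rho,\qquad\mu\in U,\qquad f_2(x,\mu)\in K_2,\qquad f_3(x,\mu)\in K_3 .$$

A feasible process $(x_0,\mu_0)$ is a *solution* if no feasible process has $f_1(x,\mu)\in f_1(x_0,\mu_0)+\operatorname{int}K_1$. It is a *local solution* if this is required only for $x$ in some uniform neighbourhood of $x_0$. The restriction $\|x\|<\rho$ is void when $\rho$ is a strict a priori bound.

**COROLLARY.** *Let the datum belong to $\mathcal G$ and satisfy (B), and let $N$ be as in Theorem 2. Let $U$ contain all step controls and all $N$-regular controls. For example, $U$ may be $\mathcal M$, the class of ordinary controls, or $PC(I,V)$ if $d=1$. Then, for every choice of $K_1,K_2,K_3$:*

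(j) *every local solution to (ECP) has an $N$-regular control;*

(jj) *the set of feasible values and the set of solutions do not depend on $U$;*

(jjj) *the solutions form a compact subset of $C(I,\mathbb R^n)\times L^1(I,\mathbb R^k)$, which is nonempty whenever the relaxed problem is feasible.*

*Proof.* A local solution is an extremal. Otherwise Lemma 5 would improve $f_1$ by a vector of $\operatorname{int}K_1$, with a nearby state and with $f_2,f_3$ unchanged. Thus (j) follows from Theorem 2(i).

By Theorem 2(ii), the set of feasible values is compact and independent of $U$. Together with (j), this gives (jj).

A nonzero functional in the dual cone of $K_1$ is positive on $\operatorname{int}K_1$. Maximizing its value on $f_1$ over the feasible values yields a solution. Since $\operatorname{int}K_1$ is open, the relaxed solutions form a closed subset of the compact set of feasible processes. All of them have ordinary controls. If ordinary controls $u_j$ converge in $\mathcal M$ to an ordinary control $u$, then $u_j\to u$ weakly in $L^2$ and $\int|u_j|^2\to\int|u|^2$. Hence $u_j\to u$ in $L^1$, which proves (jjj). ∎

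## 6. Two Counterexamples

We finally show that neither the infinite smoothness of the kernel nor the assumption on $V$ can be omitted. In both examples $d=k=m=n=T=1$, the scalar $f$ is maximized, and there are no side constraints. The kernel does not depend on the state, so all processes are nonresonant and a priori bounded.

**EXAMPLE 1.** *For every positive integer $r$ there is a problem with $V=\{-1,1\}$, a kernel of class $C^r$ and a polynomial integrand which has no ordinary solution after any sufficiently small perturbation from $\mathcal D_0$.*

Let $e_j$ be the orthonormal Legendre polynomials on $[0,1]$. Their derivatives of order $i$ are $O((1+j)^{2i+1/2})$. Expansion in this basis identifies $C^\infty[0,1]$ with the space of rapidly decreasing sequences. Hence
$$\kappa(\sigma,\tau)=\sum_{j\ge0}(1+j)^{-2r-3}e_j(\sigma)e_j(\tau)$$
is of class $C^r$. Its integral operator $K$ is self-adjoint and injective on $L^2$, and is an automorphism of $C^\infty[0,1]$. Take $\phi=\kappa(\sigma,\tau)v$ and $\varphi=-w^2/2$.

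Every function on $V$ is affine. So, after a perturbation from $\mathcal D_0$, the problem is to maximize
$$-\tfrac12\|\tilde Ku+b\|_{L^2}^2+\int_0^1\gamma u+\text{const},\qquad\tilde K=K+S,$$
where $b$, $\gamma$ and the kernel of $S$ are smooth and small. The operators $K^{-1}S$ and $K^{-1}S^*$ also have small smooth kernels. By the Neumann series, $\tilde K$ is injective on $L^2$, and the equation
$$\tilde K^*(\tilde K\bar u+b)=\gamma$$
has a smooth solution $\bar u$ which tends to $0$ in $C^\infty$ with the perturbation. Thus $|\bar u|<1$ for small perturbations.

The objective equals a constant minus $\frac12\|\tilde K(u-\bar u)\|_{L^2}^2$. This constant is approached by controls with values $\pm1$ which converge weakly to $\bar u$. It is not attained, because $\tilde K$ is injective.

**EXAMPLE 2.** *For the compact set $V=\{0\}\cup\{1/j:j=1,2,\dots\}$ there are polynomial data such that, after any sufficiently small perturbation from $\mathcal D_0$, the problem has no solution in $PC(I,V)$.*

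Take $\phi=0$ and $\varphi=-(v-\tau+1/2)^2$. The perturbed integrand does not depend on the state and is strictly concave in $v\in[-2,2]$. Its maximizer on this interval depends continuously on $\tau$ and passes through every point $1/j$ with $j\ge3$. So each of these points is the only maximizer on $V$ during some time interval.

An optimal measurable control therefore takes infinitely many values on sets of positive measure. A piecewise continuous control with values in $V$ takes only finitely many values. Since step controls are dense in $\mathcal M$, the supremum over $PC(I,V)$ equals the supremum over measurable controls, and it is not attained.
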